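# Computing every Kikuchi approximation by Cluster BP

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the reach of ordinary *BP* (*belief propagation*). Sato showed that *Cluster BP*, the sum-product rule with multi-variate messages, computes stationary points of a Kikuchi approximation provided that the clusters can be arranged in a cluster graph. We remove this proviso. By means of a fixed six-state auxiliary factor, we construct for every set of clusters a graph on which the positive fixed points of unmodified Cluster BP give exactly the stationary points of the Kikuchi approximation. Free energy values, local minima and Morse indices are preserved, and for Kikuchi clusters the graph has polynomial size. We also give a graph and a schedule for which undamped Cluster BP converges to a stationary point unless its beliefs approach the boundary.

## 1 Introduction

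The question studied in this paper is which free energy approximations can be computed by ordinary belief propagation. Our answer is that every Kikuchi approximation can, because every Kikuchi approximation is a Bethe approximation of a slightly larger model.

Yedidia, Freeman and Weiss identified the fixed points of loopy BP with the stationary points of the Bethe approximation. For the Kikuchi approximation they designed a different algorithm, *GBP* (generalized BP) [14]. Aji and McEliece kept the sum-product rule and ran it on junction graphs [1]. Sato introduced *cluster graphs* and proved that this rule, which he called *Cluster BP*, computes stationary points of the Kikuchi approximation whenever the clusters have a cluster graph [10, Proposition 4.1]. To obtain convergence he derived a second algorithm, Cluster CCCP, from Yuille's concave-convex procedure [15].

The hypothesis of Sato's theorem is restrictive. It forces every non-maximal cluster to have a non-positive overcounting number [10, Proposition 3.2]. It thus fails for the plaquette approximation on the square lattice, and even for the Kikuchi clusters generated by $124$, $234$ and $134$. In such cases one has had to change either the approximation or the update rule.

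We change neither. We prove the following.

1. For **every** set of clusters there is an explicit graph on which the positive fixed points of Cluster BP yield all the stationary points of the Kikuchi approximation and nothing else (Theorem 4.2). For Kikuchi clusters, one iteration has the same order of cost as marginalizing each maximal cluster onto each of its subclusters (Proposition 4.4).
2. On a variant of this graph, a convergent double-loop method is obtained just by scheduling undamped Cluster BP updates (Theorem 5.2).
3. Whether a cluster graph exists can be decided in polynomial time, and one can be constructed when it does (Proposition 3.2). This answers a question in [10, footnote 10].

The main device is an auxiliary factor that makes two marginals equal and contributes nothing to the free energy. An ordinary edge also makes two marginals equal, but it always subtracts their entropy. This is what rules out positive overcounting numbers in a cluster graph.

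Section 2 fixes notation. Section 3 introduces tied graphs, and Section 4 turns them into graphs on which Cluster BP runs. Section 5 treats convergence. We assume familiarity with entropy and the sum-product algorithm.

## 2 Preliminaries

### 2.1 The Kikuchi approximation

Each variable $x_1,\dots,x_n$ takes finitely many values, and at least two. A *cluster* is a non-empty subset of $\{1,\dots,n\}$, and we abbreviate $\{1,2,4\}$ to $124$. The symbol $\subset$ denotes proper inclusion. We are given

$$p(x)=\frac1Z\prod_{\gamma\in\mathbf P}\psi_\gamma(x_\gamma),\qquad \psi_\gamma>0 .$$

As in [10], $\mathbf U$ is a set of clusters such that each $\gamma\in\mathbf P$ is included in a smallest member $\bar\gamma$ of $\mathbf U$. Let $\mathbf B$ be the set of maximal members of $\mathbf U$. If $\mathbf U$ consists of the non-empty intersections of members of $\mathbf B$, it is a set of *Kikuchi clusters*. The *overcounting numbers* are the integers determined by

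$$\sum_{\beta\in\mathbf U,\ \beta\supseteq\alpha}a_\beta=1\qquad(\alpha\in\mathbf U).$$

Let $L_{\mathbf U}$ be the polytope of families $b=(b_\alpha)_{\alpha\in\mathbf U}$ of distributions such that $b_\alpha$ is a marginal of $b_\beta$ whenever $\alpha\subset\beta$. Write $H$ for entropy, $I$ for mutual information and $D$ for the Kullback-Leibler divergence. The (generalized) *Kikuchi approximation* is

$$F_K(b)=-\sum_{\gamma\in\mathbf P}\sum_{x_{\bar\gamma}}b_{\bar\gamma}(x_{\bar\gamma})\ln\psi_\gamma(x_\gamma)-\sum_{\alpha\in\mathbf U}a_\alpha H(b_\alpha).\tag{1}$$

On $L_{\mathbf U}$ this equals [10, (7)], since the overcounting numbers of the clusters including $\gamma$ sum to one.

A *stationary point* of a function on a polytope of distributions is a point with positive entries at which the derivative vanishes in all directions parallel to the polytope.

### 2.2 Cluster BP on networks

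It is convenient to describe auxiliary variables in the style of normal factor graphs [4]. A *network* $\mathcal N$ is a finite multigraph, loops allowed, with the following data.

- Each vertex $v$ has a finite state set $\Omega_v$ and a weight $w_v:\Omega_v\to(0,\infty)$.
- Each edge $e$ has a finite alphabet $A_e$ and two ends $h,\bar h$.
- Each end $h$ of $e$ at $v$ has a surjection $\pi_h:\Omega_v\to A_e$.

Let $m_h$ be the message entering $v$ through $h$. Cluster BP consists of the update and the belief

$$m_{\bar h}(z)\ \propto\sum_{\xi\in\Omega_v:\ \pi_h(\xi)=z}w_v(\xi)\prod_{k\text{ at }v,\ k\ne h}m_k(\pi_k(\xi)),\tag{2}$$

$$b_v(\xi)\ \propto\ w_v(\xi)\prod_{k\text{ at }v}m_k(\pi_k(\xi)).\tag{3}$$

Since each $\pi_h$ is onto, positive messages stay positive.

This is the algorithm of [10, Figure 4] on a cluster graph over new variables. To see it, insert into each edge two relay vertices with weight one and identity maps. They only copy messages, and they make the graph simple. Now take a variable $\xi_v$ for each vertex and a variable $z_e$ for each edge. Label $e$ by $\{z_e\}$, and label $v$ by $\xi_v$ together with the variables of its edges. Give $v$ the potential $w_v(\xi_v)$ times the indicator of the equations $z_e=\pi_h(\xi_v)$. The tree condition of [10] holds trivially, and the equations of Cluster BP become (2) and (3). We omit the relays from now on.

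Let $L_{\mathcal N}$ be the polytope of families $(b_v)$ of distributions for which the two ends of each edge $e$ induce the same distribution $b_e$ on $A_e$. The *Bethe approximation* of $\mathcal N$ is

$$F_{\mathcal N}=\sum_v\sum_{\xi}b_v(\xi)\ln\frac{b_v(\xi)}{w_v(\xi)}+\sum_eH(b_e).\tag{4}$$

The next fact is standard [1, 10, 14].

**Proposition 2.1**
*The beliefs of the positive fixed points of (2) are exactly the stationary points of $F_{\mathcal N}$ on $L_{\mathcal N}$.*

(Proof) Treat the $b_e$ as variables, and write $\ln m_h$ for the Lagrange multiplier of the constraint at the end $h$. A positive point of $L_{\mathcal N}$ is stationary if and only if there are positive $m_h$ satisfying (3) and $b_e\propto m_hm_{\bar h}$. Under (3), the distribution induced at $h$ is proportional to $m_h$ times the right hand side of (2). So it is proportional to $m_hm_{\bar h}$ for all $h$ if and only if the messages form a fixed point. Q.E.D.

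## 3 Tied graphs

Consider a finite multigraph $\mathcal G$ with two kinds of connections: *edges*, which may be loops, and *ties*, which join distinct vertices. Vertices and connections are labeled by members of $\mathbf U$. We write $\underline v$ and $\underline e$ for the labels of $v$ and $e$. Let $V(\alpha)$, $E(\alpha)$ and $T(\alpha)$ count the vertices, edges and ties labeled $\alpha$. Let $\mathcal G_\alpha$ consist of the vertices and connections whose label includes $\alpha$.

We call $\mathcal G$ a *tied graph for* $\mathbf U$ if the following hold.

- **(T1)** The label of a connection is included in the labels of its endpoints.
- **(T2)** $\mathcal G_\alpha$ is non-empty and connected for each $\alpha\in\mathbf U$.
- **(T3)** $V(\alpha)-E(\alpha)=a_\alpha$ for each $\alpha\in\mathbf U$.

Ties count in (T2) but not in (T3). A *cluster graph* [10] has no ties, satisfies (T1), has each maximal cluster on exactly one vertex, and has a tree for every $\mathcal G_\alpha$. It satisfies (T3) by [10, Proposition 3.1], so it is a tied graph.

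For an example take $\mathbf U_{\mathrm B}=\{124,234,134,14,24,34,4\}$, which has no cluster graph because $a_4=1$. Form the triangle with vertices $124,234,134$ and edges $24,34,14$. Add a vertex labeled $4$ and join it to $124$ by a tie labeled $4$. The result is a tied graph.

Given a tied graph, assign each $\psi_\gamma$ to one vertex whose label includes $\bar\gamma$. Let $w_v$ be the product of the potentials assigned to $v$. Call a family of distributions $b_v(x_{\underline v})$ *compatible* if the endpoints of every connection have the same marginal on its label.

**Proposition 3.1**
*Setting $b_v=b_{\underline v}$ identifies $L_{\mathbf U}$ with the set of compatible families, and*

$$F_K(b)=\sum_v\sum_{x_{\underline v}}b_v\ln\frac{b_v}{w_v}+\sum_{\text{edges }e}H(b_{\underline e}).\tag{5}$$

(Proof) A point of $L_{\mathbf U}$ clearly gives a compatible family. Conversely, given a compatible family, let $b_\alpha$ be the marginal on $\alpha$ at any vertex of $\mathcal G_\alpha$. By (T2) the choice is immaterial. Since $\mathcal G_\beta\subseteq\mathcal G_\alpha$ for $\alpha\subset\beta$, we obtain a point of $L_{\mathbf U}$, and the two maps are mutually inverse. The energy terms of (1) and (5) agree by the choice of $w_v$. The entropy terms agree by (T3). Q.E.D.

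We next determine how many ties are needed. Let $k_\alpha$ be the number of connected components of $\{\beta\in\mathbf U\mid\beta\supset\alpha\}$, where comparable clusters are adjacent. Put

$$d_\alpha=a_\alpha+k_\alpha-1 .$$

**Proposition 3.2**
*Every tied graph for $\mathbf U$ has $T(\alpha)\ge\max(d_\alpha,0)$, and there is one with equality for all $\alpha$. Moreover, $\mathbf U$ has a cluster graph if and only if $d_\alpha=0$ for all $\alpha$. This can be tested, and the cluster graph built, in time polynomial in $n$ and $|\mathbf U|$.*

(Proof) Suppose that (T1) holds and that $\mathcal G_\beta$ is non-empty and connected for all $\beta\supset\alpha$. We claim that $\mathcal G_{\supset\alpha}=\bigcup_{\beta\supset\alpha}\mathcal G_\beta$ has exactly $k_\alpha$ components. Indeed, comparable clusters give nested subgraphs. Conversely, if $\mathcal G_\beta$ and $\mathcal G_{\beta'}$ share a vertex, its label includes both $\beta$ and $\beta'$, so these clusters lie in one component.

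Now $\mathcal G_\alpha$ arises from $\mathcal G_{\supset\alpha}$ by adding $V(\alpha)$ vertices and $E(\alpha)+T(\alpha)$ connections. Connectedness requires

$$E(\alpha)+T(\alpha)\ge k_\alpha+V(\alpha)-1,$$

with equality if $\mathcal G_\alpha$ is a tree. By (T3), this gives $T(\alpha)\ge d_\alpha$ in general and $d_\alpha=0$ for a cluster graph.

For the construction, take one vertex $v_\alpha$ labeled $\alpha$ for each $\alpha\in\mathbf U$. In each of the $k_\alpha$ components above $\alpha$ choose some $\beta\in\mathbf B$, and join $v_\alpha$ to $v_\beta$ by an edge labeled $\alpha$. Call this simple graph the *skeleton*. It satisfies (T2) by the claim and downward induction, and it has

$$V(\alpha)-E(\alpha)=1-k_\alpha=a_\alpha-d_\alpha .$$

If $d_\alpha<0$, add $-d_\alpha$ loops labeled $\alpha$ at $v_\alpha$. If $d_\alpha>0$, add $d_\alpha$ *twins*, that is, new vertices labeled $\alpha$, each joined to $v_\alpha$ by a tie labeled $\alpha$. This gives the required tied graph.

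If all $d_\alpha$ vanish, nothing is added. Each $\mathcal G_\alpha$ is then connected, and its number of vertices minus its number of edges is $\sum_{\beta\supseteq\alpha}a_\beta=1$. It is therefore a tree, and the skeleton is a cluster graph. The numbers $a_\alpha$ and $k_\alpha$ and the skeleton are computable in polynomial time from their definitions. Q.E.D.

## 4 Cluster BP on tied graphs

Comparing (5) with (4), we see that Cluster BP already handles vertices and edges. It remains to build a tie out of vertices and edges.

### 4.1 Deriving the network

A *link* is a vertex with four binary ends $u,u',y,y'$. The ends $y$ and $y'$ are joined to each other and form a loop. The states are the six solutions of $u+y=u'+y'$, with the weights in Figure 1.

| $(u,u',y,y')$ | $0000$ | $0011$ | $1100$ | $1111$ | $1001$ | $0110$ |
|---|---|---|---|---|---|---|
| weight $w$ | 1 | 1 | 1 | 1 | 2 | 2 |

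*Figure 1: The link*

From a tied graph $\mathcal G$ we build a network $\mathcal N(\mathcal G)$ as follows.

- A vertex $v$ of $\mathcal G$ becomes a *cluster vertex* with states $x_{\underline v}$ and weight $w_v$.
- An edge $e$ is kept. Its alphabet is the set of values of $x_{\underline e}$, and its maps are the projections.
- A tie labeled $\alpha$ between $v$ and $v'$ is replaced by one link for each value $s$ of $x_\alpha$. The end $u$ is joined to $v$, and the end $u'$ to $v'$, by binary edges. At both $v$ and $v'$ the map is the indicator of $x_\alpha=s$.

A link with belief $r$, together with its three edges, contributes to (4) the amount

$$g(r)=\sum r\ln\frac rw+H(y)+H(u)+H(u').$$

The loop requires $y$ and $y'$ to have the same law. This says $r(1001)=r(0110)$, which holds if and only if $u$ and $u'$ have the same law. For $\theta\in[0,1]$, let $R_\theta$ be the polytope of such $r$ with $r(u=1)=\theta$. Put $\sigma=u+u'$. Then $R_\theta$ contains

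$$r_\theta=\tfrac12\,w\,\theta^{\sigma}(1-\theta)^{2-\sigma}.$$

**Proposition 4.1**
*On $R_\theta$ we have*

$$g(r)=I(u;u')+I(\sigma;y).\tag{6}$$

*In particular $g\ge0$ and $g(r_\theta)=0$. If $0<\theta<1$, then $r_\theta$ is the only stationary point of $g$ on $R_\theta$, and the Hessian there is positive definite.*

(Proof) Put $d=r(1001)=r(0110)$. The pair $(\sigma,y)$ determines the state, so

$$\sum r\ln(r/w)=-H(\sigma,y)-2d\ln2 .$$

The two values of $(u,u')$ with $\sigma=1$ are equally likely, so $H(u,u')=H(\sigma)+2d\ln 2$. Eliminating $2d\ln2$ gives (6). Under $r_\theta$ the bits $u,u'$ are independent and $y$ is uniform given $\sigma$. Hence $g(r_\theta)=0$.

Let $0<\theta<1$. The law of $\sigma$ is $(P_0,P_1,P_2)=(1-\theta-d,\ 2d,\ \theta-d)$. Put $\tau_j=r(y=1\mid\sigma=j)$ and $\tau=\sum_jP_j\tau_j$. We always have $\tau_1=\frac12$, and $(d,\tau_0,\tau_2)$ are coordinates on the positive part of $R_\theta$. With $\eta$ the binary entropy function,

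$$I(\sigma;y)=\eta(\tau)-\sum_jP_j\,\eta(\tau_j),$$

while $I(u;u')$ depends on $d$ alone. For $j=0,2$ we get $\partial g/\partial\tau_j=P_j(\eta'(\tau)-\eta'(\tau_j))$. So a stationary point has $\tau_0=\tau_2=\tau$. Then $\tau=(1-2d)\tau+d$, and $d>0$ forces $\tau=\frac12$.

On the line $\tau_0=\tau_2=\frac12$, the term $I(\sigma;y)$ vanishes identically. The term $I(u;u')$ has second derivative $1/P_0+2/d+1/P_2>0$ in $d$, and it has its minimum at $d=\theta(1-\theta)$. Hence $r_\theta$ is the only stationary point.

Finally, the quadratic term of $I(\sigma;y)$ at $r_\theta$ is $2\sum_jP_j(\tau_j-\tau)^2$, with the $P_j$ taken at $r_\theta$. It is positive definite in $(\tau_0-\frac12,\tau_2-\frac12)$ because $\tau_1$ is fixed. Together with the positive second derivative in $d$, this proves the last claim. Q.E.D.

For $b\in L_{\mathbf U}$ and a link $\ell$ belonging to the value $s$ of $x_\alpha$, put $\theta_\ell(b)=b_\alpha(s)$. Let $\iota(b)$ be the family with belief $b_{\underline v}$ at each cluster vertex $v$ and belief $r_{\theta_\ell(b)}$ at each link $\ell$. We can now state the main theorem.

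**Theorem 4.2**
*Let $\mathbf U$ be any set of clusters for $\mathbf P$. Let $\mathcal G$ be any tied graph for $\mathbf U$ (one exists by Proposition 3.2), and put $\mathcal N=\mathcal N(\mathcal G)$. The following hold for all positive potentials.*

**(a)** *Forgetting the links maps $L_{\mathcal N}$ onto $L_{\mathbf U}$. The minimum of $F_{\mathcal N}$ over the points mapped to $b$ equals $F_K(b)$ and is attained at $\iota(b)$. In particular $\min F_{\mathcal N}=\min F_K$.*

**(b)** *The beliefs of the positive fixed points of Cluster BP on $\mathcal N$ are exactly the families $\iota(b)$ with $b$ a stationary point of $F_K$.*

**(c)** *Such a point $b$ is a local minimum of $F_K$ if and only if $\iota(b)$ is a local minimum of $F_{\mathcal N}$. The two Hessians have the same number of negative eigenvalues and the same nullity.*

(Proof) The constraints on the three edges of a link say that $v$ and $v'$ give the event $x_\alpha=s$ the same probability $\theta$, and that the belief of the link lies in $R_\theta$. As $s$ varies, the first condition is compatibility across the tie. By Proposition 3.1,

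$$L_{\mathcal N}=\{(b,(r_\ell))\mid b\in L_{\mathbf U},\ r_\ell\in R_{\theta_\ell(b)}\},\qquad F_{\mathcal N}=F_K(b)+\sum_\ell g(r_\ell).\tag{7}$$

Part (a) now follows from Proposition 4.1.

For (b), Proposition 2.1 reduces the task to finding the stationary points of $F_{\mathcal N}$. If $b$ is positive, then $0<\theta_\ell(b)<1$ for all $\ell$, so $\iota(b)$ is positive.

Let $(b,(r_\ell))$ be stationary. Varying one $r_\ell$ with everything else fixed shows that $r_\ell$ is stationary for $g$ on $R_{\theta_\ell(b)}$. By Proposition 4.1 the point is $\iota(b)$. Since $\iota$ is smooth and $F_K=F_{\mathcal N}\circ\iota$, the point $b$ is stationary for $F_K$.

Conversely, let $b$ be stationary for $F_K$. The non-negative function $G=\sum_\ell g(r_\ell)$ on $L_{\mathcal N}$ vanishes at the positive point $\iota(b)$, so its derivative vanishes there. By (7), $\iota(b)$ is stationary.

The first claim of (c) follows from (a) and the continuity of $\iota$. For the second, split the tangent space at $\iota(b)$ into the image of the derivative of $\iota$ and the directions that keep $b$ fixed. The Hessian of $G$ is positive semidefinite and vanishes on the first summand, which therefore lies in its kernel. It is positive definite on the second summand by Proposition 4.1. Hence the Hessian of $F_{\mathcal N}$ is the direct sum of the Hessian of $F_K$ and a positive definite form. Q.E.D.

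### 4.2 Special cases

A cluster graph has no ties and hence no links. In that case Theorem 4.2(b) is Sato's theorem. His adjusted potentials may serve as the $w_v$, since the proof uses only (5).

For Kikuchi clusters, the network is another factorization of $p$ itself. A *configuration* of a network is a choice of states such that the two ends of each edge give the same symbol. Its weight is the product of the vertex weights.

**Proposition 4.3**
*Let $\mathbf U$ be a set of Kikuchi clusters covering all variables. The configurations of $\mathcal N(\mathcal G)$ correspond bijectively to pairs consisting of a value $x$ and one bit for each link, and their weight is $\prod_\gamma\psi_\gamma(x_\gamma)$. Thus the network represents the product of $p$ with independent fair bits.*

(Proof) In a configuration every link has $y=y'$. Hence $u=u'$, the weight of the link is one, and $y$ is free. It follows that the endpoints of each tie, like those of each edge, agree on its label. Let $\alpha$ be the smallest cluster containing a variable index $i$. All copies of $x_i$ lie in $\mathcal G_\alpha$, so they agree by (T2). Conversely, any $x$ and any bits give a configuration with the stated weight. Q.E.D.

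In the exact model, then, a link equates two bits. In the Bethe approximation it equates only their laws.

We turn to the cost. Let $N_\alpha$ be the number of values of $x_\alpha$, and put

$$W_\alpha=\sum_{\beta\in\mathbf B,\ \beta\supseteq\alpha}N_\beta,\qquad W=\sum_{\alpha\in\mathbf U}W_\alpha\ \le\ \sum_{\beta\in\mathbf B}N_\beta^2 .$$

Here $W$ is the cost of marginalizing every maximal cluster directly onto each of its subclusters in $\mathbf U$.

**Proposition 4.4**
*Let $\mathbf U$ be a set of Kikuchi clusters and $\mathcal G$ the tied graph built in Proposition 3.2. Then $\mathcal N(\mathcal G)$ has $O(W)$ states and message entries in total. All its messages can be updated in parallel with $O(W)$ additions and multiplications, apart from normalization.*

(Proof) Let $\mathbf K$ be the set of non-empty subsets of members of $\mathbf B$, and extend $a$ by zero to $\mathbf K$. Each $\alpha\in\mathbf K$ is included in a smallest member of $\mathbf U$, so $\sum_{\beta\in\mathbf K,\beta\supseteq\alpha}a_\beta=1$ throughout $\mathbf K$. Möbius inversion gives

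$$a_\alpha=\sum_{\beta\in\mathbf K,\ \beta\supseteq\alpha}(-1)^{|\beta\setminus\alpha|},\qquad\text{so}\qquad |a_\alpha|N_\alpha\le\sum_{\beta\in\mathbf B,\ \beta\supseteq\alpha}2^{|\beta\setminus\alpha|}N_\alpha\le W_\alpha .$$

Also $k_\alpha N_\alpha\le W_\alpha$ and $N_\alpha\le W_\alpha$. Therefore $(k_\alpha+|d_\alpha|+1)N_\alpha=O(W_\alpha)$.

A link costs $O(1)$. A cluster vertex $v$ with $j$ edge ends and ties costs $O((j+1)N_{\underline v})$, as follows. Normalize each message $m_s$ from a link by $m_s(0)=1$. The messages of one tie then act as the single table $s\mapsto m_s(1)$. Prefix and suffix products give, for each edge end or tie, the product of $w_v$ with all the other tables. Let $M$ be its marginal on the label concerned. For an edge, $M$ is the new message. For a tie, the message to link $s$ has value $M(s)$ at $1$ and value $\sum_{s'\ne s}M(s')m_{s'}(1)$ at $0$. Prefix and suffix sums give all of these in linear time.

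Charge to $\alpha$ the vertices, edges and ties labeled $\alpha$, together with the links of those ties. Their ends at maximal clusters above $\alpha$ cost $O(W_\alpha)$, because those clusters are distinct. The rest costs $O((k_\alpha+|d_\alpha|+1)N_\alpha)=O(W_\alpha)$. Summing over $\alpha$ proves both bounds. Q.E.D.

For instance, in the plaquette approximation on a square grid each interior site has $a_\alpha=k_\alpha=1$ and needs one tie. No other ties or loops are needed.

The existence of tied graphs and the proof of Theorem 4.2 use only the fact that the $a_\alpha$ in (1) are integers. The same is true of Section 5. Rational coefficients are covered by multiplying (1) by a common denominator, which raises the potentials to a power and preserves stationary points. So reweighted Bethe and Kikuchi approximations with rational weights are also computed by unmodified Cluster BP.

## 5 A convergent schedule

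We now use ties more freely. Turn every edge of the skeleton into a tie. At $v_\alpha$, add $a_\alpha-1$ twins if $a_\alpha\ge1$, and $1-a_\alpha$ loops labeled $\alpha$ otherwise. The result is a tied graph, which we call the *split graph*. Its only edges are loops $e$, each with the same label as its vertex $v(e)$. We call them *cluster loops*. Throughout this section we work on the network of the split graph, and $b=(b_v)$ denotes the beliefs (3) at the cluster vertices.

We say that a link between $v$ and $v'$ has *parameter* $\rho>0$ if

- the messages entering it through $y$ and $y'$ are proportional to $\rho^{-y}$ and $\rho^{y'}$, and
- its messages to $v$ and $v'$ are proportional to $\rho^{u}$ and $\rho^{-u'}$.

Constant messages have parameter one. For a cluster loop $e$, let $q_e$ be the normalized product of its two messages. When all links have parameters,

$$b_v=\frac1{Z_v}\,w_v\prod_{e:\,v(e)=v}q_e\prod_{\ell\text{ adjacent to }v}\rho_\ell^{\pm[x_{\alpha}=s]}.\tag{8}$$

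Here $Z_v$ normalizes $b_v$, the bracket is the indicator of the event belonging to $\ell$, and the sign is positive on the $u$ side and negative on the $u'$ side. Let $\theta$ and $\theta'$ be the probabilities of that event under $b_v$ and $b_{v'}$. The *discrepancy* of the link is $\Delta_\ell=\theta-\theta'$.

To *visit* a link is to apply (2) in three steps: to the two messages from $v$ and $v'$, then to the two messages on its loop simultaneously, and then to the two messages to $v$ and $v'$.

**Proposition 5.1**
*A visit to a link with parameter $\rho$ and discrepancy $\Delta$ leaves it with parameter $\rho\kappa$, where $\kappa=(1-\Delta)/(1+\Delta)$. It decreases $\sum_v\ln Z_v$ by at least $\Delta^2$.*

(Proof) Since $y'-y=u-u'$, the belief of the link after the first step is proportional to

$$w\ \theta^u(1-\theta)^{1-u}\,\theta'^{\,u'}(1-\theta')^{1-u'}.$$

The mass of $y'=1$ is $\theta\theta'+(1-\theta)(1-\theta')+2\theta(1-\theta')=1+\Delta$, and that of $y'=0$ is $1-\Delta$. For $y$ the two masses are exchanged. The message leaving through an end is this marginal divided by the message entering there. So the second step produces loop messages proportional to $(\rho\kappa)^{-y}$ and $(\rho\kappa)^{y'}$.

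For each $(u,u')$, the sum of $w\,(\rho\kappa)^{y'-y}$ over the admissible $(y,y')$ is $2(\rho\kappa)^{u-u'}$. This is a function of $u$ times a function of $u'$. Hence the third step sends messages proportional to $(\rho\kappa)^u$ and $(\rho\kappa)^{-u'}$.

Put $S=\theta+\theta'-1$. The product $Z_vZ_{v'}$ is multiplied by

$$(1-\theta+\theta\kappa)\Bigl(1-\theta'+\frac{\theta'}\kappa\Bigr)=\frac{(1-\Delta^2-S\Delta)(1-\Delta^2+S\Delta)}{1-\Delta^2}\le1-\Delta^2\le e^{-\Delta^2}.$$

The other normalizers are unchanged. Q.E.D.

Our schedule is shown in Figure 2. Every message update in it is an undamped application of (2).

> Choose $\delta>0$ and put $\delta_t=2^{-t}\delta$. Start with any positive messages on the cluster loops and constant messages elsewhere. For $t=1,2,\dots$ do the following.
>
> **(Inner loop)** Visit all links in a fixed order. Repeat such sweeps until
> $$\max_\ell\Delta_\ell^2\le\delta_t^2\,\min_{v,x}b_v(x).$$
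> Call the resulting beliefs $b^t$.
>
> **(Outer loop)** Update one of the two messages on each cluster loop, all loops simultaneously.

*Figure 2: A schedule for Cluster BP on the split graph*

We use two classical results. *Hoffman's bound* [7] says that the distance from a point to the non-empty solution set of a fixed system of linear inequalities is at most a constant times the largest violation. The *Łojasiewicz inequality* [8] says that if $f$ is real analytic near $z^*$, then there are $\omega\in(0,1)$ and $C$ with $|f(z)-f(z^*)|^\omega\le C\|\nabla f(z)\|$ near $z^*$. Norms are Euclidean.

**Theorem 5.2**
*For every $\mathbf U$ and all positive potentials, the schedule of Figure 2 has the following properties.*

**(a)** *Each inner loop ends after finitely many sweeps.*

**(b)** *Every limit point of $(b^t)$ lies in $L_{\mathbf U}$, and the derivative of $F_K$ there vanishes along the smallest face of $L_{\mathbf U}$ containing it.*

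**(c)** *Either $b^t$ converges to a stationary point of $F_K$, or $\min_{v,x}b^t_v(x)\to0$.*

**(d)** *Let $b^\circ$ be a positive strict local minimum of $F_K$. If $\delta$ is small enough and each initial $q_e$ is close enough to $b^\circ_{v(e)}$, then $b^t\to b^\circ$.*

(Proof) By Proposition 3.1, we may regard $L_{\mathbf U}$ as the set of families $c=(c_v)$ whose discrepancies all vanish. Write $D(c\|b)=\sum_vD(c_v\|b_v)$ and define

$$\Phi_q(c)=F_K(c)+\sum_eD(c_{v(e)}\|q_e).$$

By (5), $\Phi_q$ is $\sum_v\sum c_v\ln c_v$ plus a linear function. So it has a unique minimizer $c(q)$ on $L_{\mathbf U}$, which depends continuously on $q>0$. This minimizer is positive, because $L_{\mathbf U}$ contains the uniform family and $x\ln x$ has slope $-\infty$ at zero. For $c\in L_{\mathbf U}$ we have

$$D(c\|b)=\Phi_q(c)+\sum_v\ln Z_v,\tag{9}$$

$$\Phi_q(c)=\Phi_q(c(q))+D(c\|c(q)).\tag{10}$$

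Identity (9) follows from (5) and (8), since the terms in $\ln\rho_\ell$ cancel. Identity (10) is Csiszár's Pythagorean identity [3]: the difference $\Phi_q-D(\cdot\|c(q))$ is affine and has zero derivative along $L_{\mathbf U}$ at $c(q)$.

*(a)* During an inner loop $q$ is fixed. Take $c$ uniform in (9). By Proposition 5.1, each visit lowers the non-negative quantity $D(c\|b)$ by at least $\Delta^2$. So the entries of $b$ stay bounded away from zero. If the loop never ended, the discrepancies met at successive visits would tend to zero. The factors $\kappa$ would tend to one, and the change of $b$ within a sweep would tend to zero. All discrepancies at the end of a sweep would then tend to zero, and the stopping test would be passed. This is a contradiction.

*(b)* Let $q^t$ be the value of $q$ during inner loop $t$, and put $c^t=c(q^t)$. Below, $C$ denotes various constants independent of $t$. Hoffman's bound gives $c\in L_{\mathbf U}$ with $\|c-b^t\|\le C\max_\ell|\Delta_\ell|$. By (9), $c^t$ minimizes $D(\cdot\|b^t)$ on $L_{\mathbf U}$. Pinsker's inequality, the bound of $D$ by the $\chi^2$ divergence, and the stopping test give

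$$\tfrac12\|c^t-b^t\|^2\le D(c^t\|b^t)\le\frac{\|c-b^t\|^2}{\min_{v,x} b^t_v(x)}\le C\delta_t^2 .\tag{11}$$

On a cluster loop at $v$, the update (2) replaces $m_{\bar h}$ by a multiple of $b_v/m_h$. Hence $q^{t+1}_e=b^t_{v(e)}$. Apply (10) with $q=q^{t+1}$ and $c=c^t$, and use (11). This gives

$$F_K(c^{t+1})+\tfrac12\|c^{t+1}-c^t\|^2\le\Phi_{q^{t+1}}(c^t)\le F_K(c^t)+C_1\delta_t^2 .\tag{12}$$

The constants in (11) and (12) depend only on the split graph and the alphabets. Since $F_K$ is bounded and $\sum\delta_t^2<\infty$, we get $\|c^{t+1}-c^t\|\to0$. By (11), $\|c^{t+1}-b^t\|\to0$ as well, and $(b^t)$ and $(c^t)$ have the same limit points.

Because $c^{t+1}$ minimizes $\Phi_{q^{t+1}}$, every direction $\nu$ parallel to $L_{\mathbf U}$ satisfies

$$F_K'(c^{t+1})\,\nu=-\sum_e\sum_x\nu_{v(e)}(x)\ln\frac{c^{t+1}_{v(e)}(x)}{b^t_{v(e)}(x)} .\tag{13}$$

Let $c^{t+1}\to c^*$ along a subsequence, and let $\nu$ be parallel to the smallest face containing $c^*$. Then $\nu$ vanishes wherever $c^*$ does, so both sides of (13) involve only entries with positive limits. The right side tends to zero, which proves (b).

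*(c)* If the smallest entry does not tend to zero, there is a positive limit point $c^*$, and it is stationary by (b). We show that $c^t\to c^*$ by the usual Łojasiewicz argument (see [2]). Put

$$\Lambda(c,\lambda)=F_K(c)+\tfrac43(C_1+1)\lambda^2,\qquad z_t=(c^t,\delta_t),\qquad s_t=\|z_{t+1}-z_t\|\ge\delta_t/2 .$$

With $c$ ranging over the affine hull of $L_{\mathbf U}$, the function $\Lambda$ is analytic near $z^*=(c^*,0)$. By (12), $\Lambda(z_t)-\Lambda(z_{t+1})\ge s_t^2/2$. Hence $\varepsilon_t=\Lambda(z_t)-\Lambda(z^*)$ decreases strictly to zero.

Fix a small ball around $z^*$. If $t$ is large and $z_t$ lies in the ball, then (11) and (13) give $\|\nabla\Lambda(z_t)\|\le Cs_{t-1}$. Concavity and the Łojasiewicz inequality then give

$$\varepsilon_t^{1-\omega}-\varepsilon_{t+1}^{1-\omega}\ge(1-\omega)\,\varepsilon_t^{-\omega}(\varepsilon_t-\varepsilon_{t+1})\ge\frac{s_t^2}{Cs_{t-1}} .$$

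Now use $2s_t\le s_{t-1}+s_t^2/s_{t-1}$ and sum. As long as $z_T,\dots,z_{T'}$ lie in the ball,

$$\sum_{t=T}^{T'}s_t\le s_{T-1}+C\varepsilon_T^{1-\omega}.$$

Choose $T$ large so that $\|z_T-z^*\|$ plus the right side is smaller than the radius. By induction the sequence never leaves the ball. So $\sum s_t<\infty$ and $z_t\to z^*$.

*(d)* Choose $R>0$ so that all points of $L_{\mathbf U}$ within distance $R$ of $b^\circ$ are positive, and all except $b^\circ$ have $F_K>F_K(b^\circ)$. By the Łojasiewicz inequality, we may also assume that none except $b^\circ$ is stationary.

For $q^\circ_e=b^\circ_{v(e)}$, the convex function $\Phi_{q^\circ}$ is stationary at $b^\circ$, so $c(q^\circ)=b^\circ$. By continuity of $c(\cdot)$ and (11), there is $R'\in(0,R)$ such that, for small $\delta$,

$$\|c^t-b^\circ\|<R'\quad\Longrightarrow\quad\|c^{t+1}-b^\circ\|\le R .$$

On the shell $R'\le\|c-b^\circ\|\le R$ we have $F_K\ge F_K(b^\circ)+\zeta$ for some $\zeta>0$. If $q^1$ is near $q^\circ$ and $\delta$ is small, then $\|c^1-b^\circ\|<R'$ and $F_K(c^1)+C_1\sum_t\delta_t^2<F_K(b^\circ)+\zeta$. By (12) the sequence never enters the shell, so it stays within $R'$ of $b^\circ$. By (c) it converges to a stationary point, which must be $b^\circ$. Q.E.D.

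The second alternative in (c) cannot be dropped for general $\mathbf U$, even when a cluster graph exists. Take $\mathbf U_{\mathrm B}\setminus\{4\}$ with its triangle, variables in $\{0,1\}$, and the single potential $\psi_{14}=2^{x_4}$. Sum a message over its variable other than $x_4$. One passage around the triangle multiplies this function of $x_4$ by a constant times $2^{x_4}$. So there is no positive fixed point, and $F_K$ has no stationary point.

## 6 Related work and discussion

The earlier results we know on computing Kikuchi approximations by the plain sum-product rule all impose a structural condition. These are the junction graphs of Aji and McEliece [1], the cluster graphs of Sato [10], and the region graphs on which the two-way algorithm of Yedidia et al. reduces to BP [14]. Welling, Minka and Teh showed that some further approximations, including overlapping squares, are instances of expectation propagation, which uses a projection step [13]. Recent work continues to treat general overlapping regions by separate update rules [11]. Theorem 4.2 needs no structural condition and no new rule.

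The skeleton of Section 3 is a variant of the minimal graphical representation of Pakzad and Anantharam [9], and the component counting in Proposition 3.2 is close to theirs. For cycle-based approximations, Furtlehner and Decelle identified the quantity we call $d_\alpha$, for single variables, with a cyclomatic number [5, Proposition 3.3]. They placed this excess on *clone* nodes, which anticipate our twins. Their clones use a modified rule, which returns a negative power of the incoming message. What is new here is the link, which makes such a modification unnecessary.

The link can be understood through the fact that BP on a single loop is the power method [12]. Let $A$, $B$ and $C$ be the incoming masses of $(u,u')=(1,0)$, of $(u,u')=(0,1)$ and of $u=u'$. The transfer matrix of the loop and its largest eigenvalue are

$$\begin{pmatrix}C&2A\\2B&C\end{pmatrix},\qquad C+2\sqrt{AB}=\min_{\rho>0}\,(C+A\rho+B/\rho).$$

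So the power method optimizes a Lagrange multiplier. The weight 2 in Figure 1 is what makes this identity exact.

The bound $\Phi_q$ in Section 5 is the familiar linearization of the concave terms, as in Yuille [15] and Heskes, Albers and Kappen [6]. Those papers already give double-loop methods for general Kikuchi approximations. The contribution of Theorem 5.2 is that both loops consist of ordinary sum-product updates.

Three limitations should be noted. Written as functions of their variables, our auxiliary potentials have zeros, whereas [10] assumes positive potentials; the messages nevertheless stay positive. We do not claim convergence under the parallel schedule, which can fail already for loopy BP. Finally, Proposition 4.4 bounds the cost of one parallel iteration, and we give no bound on the number of sweeps in Figure 2.

## 7 Conclusion

The cluster graph hypothesis in Sato's theorem can be removed by adding auxiliary variables. Every set of clusters has a tied graph, and each tie is realized exactly by six-state links. On the resulting network, the positive fixed points of Cluster BP give precisely the stationary points of the Kikuchi approximation, with the same free energy and the same Morse index. On the split graph, a suitable order of the same updates converges to such a point unless the beliefs approach the boundary.

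## References

[1] S.M. Aji and R.J. McEliece. The generalized distributive law and free energy minimization. In *Proceedings of the 39th Allerton Conference on Communication, Control and Computing*, 2001.

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

[3] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[4] G.D. Forney, Jr. Codes on graphs: normal realizations. *IEEE Transactions on Information Theory*, 47(2):520–548, 2001.

[5] C. Furtlehner and A. Decelle. Cycle-based cluster variational method for direct and inverse inference. arXiv:1602.03102, 2016.

[6] T. Heskes, K. Albers, and H. Kappen. Approximate inference and constrained optimization. In *Proceedings of UAI*, 2003. arXiv:1212.2480.

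[7] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[8] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

[9] P. Pakzad and V. Anantharam. Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17(8):1836–1873, 2005.

[10] T. Sato. Computing Kikuchi approximations by Cluster BP. *Linköping Electronic Articles in Computer and Information Science*, 2002.

[11] J. Tindall, J. Gray, S. Midha, M.T. Fishman, M.P. Zaletel, D.A. Abanin, G.K.-L. Chan, and E.M. Stoudenmire. Belief propagation for tensor networks: a free energy perspective. arXiv:2612.13693, 2026.

[12] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

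[13] M. Welling, T.P. Minka, and Y.W. Teh. Structured region graphs: morphing EP into GBP. In *Proceedings of UAI*, 2005. arXiv:1207.1426.

[14] J.S. Yedidia, W.T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.

[15] A.L. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi free energies: convergent alternatives to belief propagation. *Neural Computation*, 14(7):1691–1722, 2002.
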